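# Choosing the Structure Costs Little: Tight Generalization Bounds for Data-Dependent Structure Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure regularization trains a structured predictor on short pieces of its training samples. The generalization theorem of Sun et al., and its refinements through uniform stability, rely on a convex loss and a prescribed way of cutting each sample. We prove a bound that holds for all decompositions at once, including overlapping and reweighted ones chosen after seeing the data. With $m$ samples and $N$ candidate pieces per position, the overfitting risk is at most $2B\sqrt{\pi\ln(2N+1)/m}+\gamma\sqrt{2\ln(1/\delta)/m}$ with probability at least $1-\delta$. Here $B$ is the complexity coefficient of Sun et al. and $\gamma$ bounds the loss. The bound does not depend on the number of model parameters, and for $N\ge2$ it has a matching lower bound. It extends to every local minimizer of a class of non-convex objectives and to joint decoding of several models. The main tool is a Gaussian width inequality for sets of regularized minimizers.

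## 1. Introduction

Structured predictors, such as taggers and parsers, assign many interdependent labels to one input. Long dependencies make them more expressive and also easier to overfit. Sun [1] and Sun et al. [2] quantified this effect for *structure regularization*. The method cuts each of $m$ samples of size $n$ into $\alpha$ mini-samples and minimizes an $L_2$-regularized loss on the pieces. In the notation of Section 2, put
$$B=\frac{d\tau^2\rho^2v^2n^2}{\lambda\alpha}.$$
Their main theorem [2, Theorem 9] states that, with probability at least $1-\delta$, the trained model $f$ satisfies
$$R(f)-R_e(f)\le \frac{2B}{m}+\Big(\frac{(4m-2)B}{m}+\gamma\Big)\sqrt{\frac{\ln\delta^{-1}}{2m}}. \tag{1}$$
The proof shows that training is $O(B/m)$-uniformly stable. Later work on stability [4, 5], ending in the logarithm-free theorem of Nguyen-Cung and Nguyen [6], sharpens (1) to
$$R(f)-R_e(f)=O\Big(\frac{B\ln(2/\delta)}{m}+\gamma\sqrt{\frac{\ln(2/\delta)}{m}}\Big). \tag{2}$$

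Stability is lost if the cuts or the weights of the pieces are chosen by looking at the training set, for example with a preliminary model. It is also lost for non-convex objectives, which the analysis in [2] leaves open. The usual substitutes do not help. A union bound over the exponentially many decompositions does not decrease with $m$. Uniform convergence over a ball of models fails in high dimension, even for convex Lipschitz losses [9, 10].

We study instead the set of all models that some decomposition of the training set can produce, and show that this set is small. This paper makes two contributions.

- **Geometry.** The regularized minimizers of all mixtures of $N$ convex $L$-Lipschitz functions have Gaussian width at most $(L/\lambda)\sqrt{2\ln(N+1)}$ (Theorem 3). This is the classical bound for linear functions, with the same constant.
- **Generalization.** The rate $B/\sqrt m$ of (1) holds simultaneously for all decompositions, with $\sqrt{\ln(2N+1)}$ replacing the factor $\sqrt{\ln\delta^{-1}}$ on $B$ (Theorem 4). This is optimal (Theorem 8). If only a share $\epsilon$ of the weight is chosen from the data, the cost over (2) is of order $B\sqrt{\epsilon\ln(2N/\delta)/m}$ (Theorem 5). Stability gives a cost of order at least $\epsilon B$, however large $m$ is.

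Section 2 describes the framework, and Section 3 states the results. Related work and conclusions follow in Sections 4 and 5. All proofs are collected in Appendix A.

## 2. Data-Dependent Structure Regularization

### 2.1. Problem Settings

The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. Each sample $z=(x,y)$ has $n$ positions, with feature vectors $x_{(k)}\in[-v,v]^d$. Models $g$ range over a nonempty closed convex subset $\mathcal F$ of a separable real Hilbert space $\mathcal H$, whose dimension is unrestricted.

A *window* is an interval $I\subseteq[n]$, and $z_I$ is the corresponding mini-sample. The point-wise loss at $k\in I$ is $\ell(g,z_I,k)=c(g(x_I,k),y_{(k)})\ge0$, where the cost $c$ is $\tau$-Lipschitz in its first argument. We take the $\rho$-admissibility of [2] to hold for all pairs of models:
$$|g(x_I,k)-g'(x_I,k)|\le\rho\|g-g'\|\,\|x_I\|,\qquad \|x_I\|:=\Big\|\sum_{j\in I}x_{(j)}\Big\|\le |I|v\sqrt d .$$
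Thus $\ell(\cdot,z_I,k)$ is $\Lambda|I|$-Lipschitz, where $\Lambda=\tau\rho v\sqrt d$. Let the integer $s=n/\alpha$ be the dependency scope, and let $\lambda>0$ be the weight regularization strength. Put
$$L_1=\Lambda s,\qquad L_2=\Lambda n,\qquad B=L_1L_2/\lambda .$$

Our upper bounds use only the following two properties, together with measurability in $z$.

**(A1)** Each position $k$ of each sample $z$ has $N$ *candidate losses* $\phi_1(\cdot,z,k),\dots,\phi_N(\cdot,z,k)$. They are convex and $L_1$-Lipschitz on $\mathcal F$.

**(A2)** The *evaluation loss* $\bar\ell(\cdot,z)$ is $L_2$-Lipschitz on $\mathcal F$ and takes values in $[0,\gamma]$.

The generalization risk and the empirical risk are
$$R(g)=\mathbb E_z\bar\ell(g,z),\qquad R_e(g)=\frac1m\sum_{i=1}^m\bar\ell(g,z_i).$$
The choice $\bar\ell(g,z)=\frac1n\sum_k\min\{\gamma,\ell(g,z,k)\}$ gives the risks of [2] on every model that meets their assumption $\ell\le\gamma$. We need neither differentiability nor convexity of $\bar\ell$.

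### 2.2. General Decompositions

**Definition 1 (Decomposition).** A decomposition is an array $w=(w_{ikr})$ of nonnegative numbers with $\sum_{r=1}^Nw_{ikr}\le1$ for all $i\in[m]$ and $k\in[n]$. Let $W$ be the set of decompositions. The model trained with $w$ is
$$f_w=\operatorname*{argmin}_{g\in\mathcal F}F_w(g),\qquad F_w(g)=\frac1{mn}\sum_{i,k,r}w_{ikr}\,\phi_r(g,z_i,k)+\frac\lambda2\|g\|^2 .$$

The objective of [2] is the case $N=1$, $w\equiv1$. There, the only candidate at a position is its loss in the prescribed mini-sample.

Our main example takes as candidates all the losses $\ell(\cdot,z_I,k)$ with $k\in I$ and $|I|\le s$, assumed convex as in [2]. After padding with zero functions, $N=s(s+1)/2$. Then $W$ contains every way of cutting every sample into windows of size at most $s$. It also allows overlapping windows that share the weight of a position, and the deletion or down-weighting of any positions. Scaling $w$ down covers every regularization strength larger than $\lambda$.

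## 3. Theoretical Analysis: Freedom of Decomposition vs. Overfitting Risk

We first bound the size of the set of trained models. We then derive generalization bounds and show how far they can be improved.

### 3.1. Width of the Set of Trained Models

The Gaussian width of a finite set $A\subset\mathcal H$ is $\omega(A)=\mathbb E\max_{a\in A}\langle G,a\rangle$. Here $G$ is a standard Gaussian vector in any finite-dimensional subspace containing $A$. The width of an infinite set is the supremum over its finite subsets.

A minimizer is a combination of negative subgradients. These subgradients depend on the minimizer, so at the point that maximizes $\langle G,a\rangle$ they may be strongly correlated with $G$. The next lemma shows that a strong correlation can have only one sign.

**Lemma 2 (Monotone maps at a Gaussian maximizer).** Let $A$ be a nonempty finite subset of a Euclidean space $E$. Let $\xi:A\to E$ be monotone, meaning that $\langle\xi(a)-\xi(a'),a-a'\rangle\ge0$ for all $a,a'\in A$. Let $G$ be standard Gaussian in $E$, and let $a_G$ be the almost surely unique maximizer of $\langle G,\cdot\rangle$ on $A$. Then, for every $t\ge0$,
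$$\mathbb E\exp\Big(-t\langle G,\xi(a_G)\rangle-\tfrac{t^2}{2}\|\xi(a_G)\|^2\Big)\le1. \tag{3}$$
In particular, $\mathbb E\langle G,\xi(a_G)\rangle\ge0$.

**Theorem 3 (Width vs. number of candidates).** Let $\Psi:\mathcal H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\phi_{jr}$, for $j\in[J]$ and $r\in[N]$, be convex and $L$-Lipschitz on $\mathcal H$. Fix budgets $\mu_j\ge0$ with sum $\mu$. Let $A$ be the set of minimizers of
$$\Psi(g)+\sum_{j,r}w_{jr}\phi_{jr}(g)+\frac\lambda2\|g\|^2,$$
as $w$ ranges over the nonnegative arrays with $\sum_rw_{jr}\le\mu_j$ for every $j$. Then
$$\omega(A)\le\frac{L\mu}{\lambda}\sqrt{2\ln(N+1)},\qquad \operatorname{diam}A\le\frac{2L\mu}{\lambda}.$$

Neither the dimension nor the number $J$ of separate choices appears in these bounds.

### 3.2. Bounds on Generalization Risk

The following theorem is our main result.

**Theorem 4 (Generalization vs. arbitrary decomposition).** Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $w\in W$ satisfies
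$$R(f_w)\le R_e(f_w)+2B\sqrt{\frac{\pi\ln(2N+1)}{m}}+\gamma\sqrt{\frac{2\ln\delta^{-1}}{m}}. \tag{4}$$

For windows we have $2N+1\le(s+1)^2$. Hence all decompositions of scope at most $n/\alpha$ simultaneously satisfy
$$R(f_w)\le R_e(f_w)+\frac{2d\tau^2\rho^2v^2n^2}{\lambda\alpha}\sqrt{\frac{2\pi\ln(1+n/\alpha)}{m}}+\gamma\sqrt{\frac{2\ln\delta^{-1}}{m}}.$$
The gain of $1/\alpha$ from structure regularization therefore survives any procedure for selecting the pieces. For $N=1$ and $\delta\le1/2$, inequality (4) implies (1) up to an absolute constant, and it does so for all reweightings at once.

We next interpolate between (2) and (4). Fix in advance a measurable rule $w^0_r(z,k)\ge0$ with $\sum_rw^0_r(z,k)\le1$. Write $w^0_{ikr}=w^0_r(z_i,k)$. For $\epsilon\in[0,1]$, put
$$W_\epsilon(S)=\{(1-\epsilon)w^0+\epsilon w':w'\in W\}.$$

**Theorem 5 (Generalization vs. share of free weight).** Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in W_\epsilon(S)$ satisfies
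$$R(f_w)\le R_e(f_w)+C\left(B\sqrt{\frac{\epsilon\ln(2N/\delta)}{m}}+\frac{B\ln(2/\delta)}{m}+\gamma\sqrt{\frac{\ln(2/\delta)}{m}}\right),$$
where $C$ is an absolute constant.

The case $\epsilon=0$ is the known bound (2), which the proof uses as an input. For $\epsilon>0$, an arbitrary choice from $W_\epsilon(S)$ is only $O(\epsilon B+B/m)$-uniformly stable. For fixed $N$ and $\delta$, Theorem 5 reduces the resulting term $\epsilon B$ by a factor of order $\sqrt{\epsilon m}$.

### 3.3. Non-Convex Objectives and SR Decoding

Since (4) is uniform in $w$, the weights may depend on the trained model itself. This lets us weaken convexity, even when the split is fixed.

**Corollary 6 (Generalization vs. non-convex training).** Assume (A1) and (A2). Let each $\psi_{ik}:\mathbb R^N\to\mathbb R$ be nondecreasing in every coordinate and $1$-Lipschitz in the maximum norm. Every local minimizer over $\mathcal F$ of
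$$Q(g)=\frac1{mn}\sum_{i,k}\psi_{ik}\big(\phi_1(g,z_i,k),\dots,\phi_N(g,z_i,k)\big)+\frac\lambda2\|g\|^2 \tag{5}$$
equals $f_w$ for some $w\in W$. Hence (4) holds simultaneously for all these local minimizers.

With $N=1$, this covers every nondecreasing $1$-Lipschitz transformation of the loss in [2]. Latent-variable losses are covered by $\psi(t)=\min_rt_r$ and by $\psi(t)=-\ln\sum_rp_re^{-t_r}$, where $p$ is a probability vector.

The *SR decoding* method of [2] combines models of different complexity trained on the same data, whereas (1) concerns a single model. Our argument covers such combinations.

**Corollary 7 (Generalization vs. joint decoding).** Consider $q$ models, where model $j$ satisfies (A1) with parameters $N_j,L_{1,j}$ and has regularization strength $\lambda_j$. Suppose $\bar\ell(g_1,\dots,g_q,z)\in[0,\gamma]$ is $L_{2,j}$-Lipschitz in $g_j$. Put $B_j=L_{1,j}L_{2,j}/\lambda_j$. With probability at least $1-\delta$, for all choices of the $q$ decompositions, the trained tuple satisfies
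$$R\le R_e+2\sum_{j=1}^qB_j\sqrt{\frac{\pi q\ln(2N_j+1)}{m}}+\gamma\sqrt{\frac{2\ln\delta^{-1}}m}.$$

In the real-valued scheme of [2], adding two scores corresponds to $\bar\ell=\frac1n\sum_k\min\{\gamma,c(g_1(x,k)+g_2(x,k),y_{(k)})\}$.

### 3.4. Lower Bounds

**Theorem 8 (Unavoidable overfitting).** There is an absolute constant $c_0>0$ such that the following hold for all $\lambda,\gamma>0$.

(a) Let $0<L_1\le L_2$, $N\ge2$ and $m\ge1500\ln N$. There is a problem satisfying (A1) and (A2), with all losses convex and in $[0,\gamma]$, in which with probability at least $1/3$ some $w\in W$ has
$$R(f_w)-R_e(f_w)\ge c_0\min\Big\{\gamma,\;B\sqrt{\frac{\ln N}{m}}\Big\}.$$
This $f_w$ is also a global minimizer of (5) with $\psi_{ik}=\min$.

(b) Let $2\le s\le n/2$ and $m\ge1500\ln s$. For all positive $d,\tau,\rho,v$, the same lower bound, with $\ln s$ in place of $\ln N$, holds with probability at least $1/3$ for a structured model as in Section 2.1. Its point-wise losses are convex and in $[0,\gamma]$. The decomposition is an unweighted, non-overlapping split into windows of size at most $s$.

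(c) Let $L_1,L_2>0$, $N=3$ and $1024/m\le\epsilon\le1/2$. There are a problem satisfying (A1) and (A2) and a rule $w^0$ for which, with probability at least $1/2$, some $w\in W_\epsilon(S)$ has
$$R(f_w)-R_e(f_w)\ge c_0\min\Big\{\gamma,\;B\sqrt{\frac{\epsilon}{m\ln m}}\Big\}.$$

The gap never exceeds $\gamma$. The last term of (4) is already necessary for a loss that ignores $g$ and is a fair coin on $\{0,\gamma\}$. Thus, in the ranges of (a) and (b), Theorem 4 and Corollary 6 are optimal up to an absolute constant whenever they are nontrivial. In particular, (2) is false for data-dependent splits. Taking $\ln N$ of order $m$ in (a) also shows that convexity cannot be dropped without some replacement.

## 4. Related Work

Inequality (1) follows the stability method of Bousquet and Elisseeff [3]. Feldman and Vondrák [4], Bousquet, Klochkov and Zhivotovskiy [5], and Nguyen-Cung and Nguyen [6] sharpened that method. Dewasurendra [7] showed that the resulting tail is optimal for general stable algorithms. We do not improve (2) for one prescribed split with a convex loss. Our results concern procedures that need not be stable.

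The closest framework is that of Foster et al. [8] on data-dependent hypothesis sets. Their diameter bounds leave a term of order $\epsilon B$ in our setting. Their other bounds require the Rademacher complexity of a class built from a double sample. Our symmetrization follows that idea, and Theorem 3 supplies the missing complexity estimate.

When scores are linear in $g$, the contraction principle gives an $O(B/\sqrt m)$ complexity term over a whole ball [11]. Uniform bounds are also known for linear factor-graph models [12, 13]. The assumptions of [2] allow nonlinear scores, for which uniform convergence over a ball can fail [9, 10].

Several other ideas in the proofs have earlier sources. Lemma 2 is a discrete relative of the Gaussian change-of-variables inequality for injective shifts [14]. Areces, Duchi and Sommers [15] change variables through a monotone map for a different problem in stochastic optimization. Averaging over blocks of samples, used for Theorem 5, comes from [4]. The evaluation loss in Theorem 8(a) adapts Feldman's construction from codes [10]. We know of no earlier version of Theorem 3 for nonlinear functions.

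## 5. Conclusions

The guarantee of structure regularization does not require a prescribed decomposition. The rate of Sun et al. holds for all decompositions at once, up to a factor $\sqrt{\ln(1+n/\alpha)}$, and in this generality it is the exact rate. The same argument covers joint decoding and monotone non-convex combinations of convex losses.

One gap remains. For intermediate $\epsilon$, the upper and lower bounds agree only up to logarithmic factors, and the lower bound uses a non-convex evaluation loss.

## Appendix A. Proof

We use the following known results.

**Sudakov–Fernique inequality [16].** Let $X,Y$ be centered Gaussian processes on a finite set. If $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\max X_a\le\mathbb E\max Y_a$.

**Bounded differences [16].** Let $Z$ be a function of independent variables that changes by at most $c_i$ when variable $i$ changes. Then $\mathbb Ee^{t(Z-\mathbb EZ)}\le\exp(t^2\sum_ic_i^2/8)$.

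**Stability bound [6, Corollary 1].** Suppose the loss lies in $[0,\gamma]$, and replacing one training sample changes the loss of the output at every point by at most $\beta$. Then, with probability at least $1-\delta$,
$$|R-R_e|\le e\Big(33\beta\ln(e^2/\delta)+\gamma\sqrt{2\ln(e^2/\delta)/m}\Big).$$

We also use two elementary facts.

**(F1)** A convex $L$-Lipschitz function $\phi$ on $\mathcal F$ has the convex $L$-Lipschitz extension $g\mapsto\inf_{g'\in\mathcal F}\{\phi(g')+L\|g-g'\|\}$ to $\mathcal H$. We extend all candidates in this way. We write $\iota_{\mathcal F}$ for the function equal to $0$ on $\mathcal F$ and $+\infty$ elsewhere.

**(F2)** If two $\lambda$-strongly convex functions differ by a $K$-Lipschitz function, their minimizers $a,a'$ satisfy $\|a-a'\|\le K/\lambda$. Indeed, adding the two quadratic growth inequalities gives $\lambda\|a-a'\|^2\le K\|a-a'\|$.

By (F2), $f_w$ is continuous in $w$. The suprema over weights below can therefore be taken over countable sets, and are measurable.

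**Lemma 9 (Rademacher sums vs. width).** Let $h_1,\dots,h_b:A\to[-\kappa,\kappa]$ be $K$-Lipschitz on a subset $A$ of a Hilbert space. Let $\sigma_i$ be independent uniform signs, and put $Z=\sup_{a\in A}\frac1b\sum_i\sigma_ih_i(a)$. If $\omega(A)\le\omega_0$, then for $t\ge0$,
$$\mathbb Ee^{tZ}\le\exp\Big(tK\omega_0\sqrt{\frac{\pi}{2b}}+\frac{t^2\kappa^2}{2b}\Big). \tag{6}$$
Any random variable satisfying (6) for all $t\ge0$ is, with probability at least $1-\delta$, at most
$$K\omega_0\sqrt{\frac\pi{2b}}+\kappa\sqrt{\frac{2\ln\delta^{-1}}b}. \tag{7}$$

*Proof.* There are finitely many sign vectors, so by approximation we may assume that $A$ is finite. Let $G_i$ be independent standard Gaussians. Since $\mathbb E|G_i|=\sqrt{2/\pi}$, Jensen's inequality gives
$$\mathbb EZ\le\frac{\sqrt{\pi/2}}b\,\mathbb E\max_a\sum_iG_ih_i(a).$$
We have $\sum_i(h_i(a)-h_i(a'))^2\le bK^2\|a-a'\|^2$. By Sudakov–Fernique, the last expectation is at most $K\sqrt b\,\omega_0$. Changing one sign changes $Z$ by at most $2\kappa/b$, so bounded differences give (6). Chernoff's bound gives (7). ∎

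### A.1. Proofs of the Upper Bounds

**Proof of Lemma 2.** For $a\in A$, define the cell
$$C_a=\{x\in E:\langle x,a\rangle>\langle x,a'\rangle\text{ for all }a'\in A\setminus\{a\}\}.$$
These cells partition $E$ up to a null set. Let $x\in C_a$ and $x'\in C_{a'}$ with $a\ne a'$. Then $\langle x-x',a-a'\rangle>0$, so monotonicity gives
$$\big\langle (x+t\xi(a))-(x'+t\xi(a')),\,a-a'\big\rangle>0.$$
The translated cells $C_a+t\xi(a)$ are therefore pairwise disjoint. Translating the Gaussian density, we obtain
$$1\ge\sum_a\mathbb P\big(G\in C_a+t\xi(a)\big)=\sum_a\mathbb E\Big[\mathbf 1_{C_a}(G)\,e^{-t\langle G,\xi(a)\rangle-t^2\|\xi(a)\|^2/2}\Big].$$
This is (3). The left side of (3) is smooth in $t$ and equals $1$ at $t=0$. Its derivative there, $-\mathbb E\langle G,\xi(a_G)\rangle$, is thus nonpositive. ∎

**Proof of Theorem 3.** By (F2), every point of $A$ is within $L\mu/\lambda$ of the minimizer for $w=0$. This proves the diameter bound.

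Let $A_0\subseteq A$ be finite and nonempty. For each $a\in A_0$, fix weights $w(a)$ that produce it. All terms of the objective other than $\Psi$ are finite and continuous. The subdifferential sum rule therefore gives $\xi_0(a)\in\partial\Psi(a)$ and $\xi_{jr}(a)\in\partial\phi_{jr}(a)$ such that
$$\lambda a=-\xi_0(a)-\sum_{j,r}w_{jr}(a)\,\xi_{jr}(a). \tag{8}$$
When $w_{jr}(a)=0$, we take for $\xi_{jr}(a)$ any subgradient of $\phi_{jr}$ at $a$. Each map $\xi_0,\xi_{jr}$ selects subgradients of one convex function, so it is monotone on $A_0$. Also $\|\xi_{jr}(a)\|\le L$.

Let $G$ be standard Gaussian in the span of $A_0$ and all these vectors, and let $a_G$ be its maximizer on $A_0$. Put
$$Y_{jr}=-\langle G,\xi_{jr}(a_G)\rangle,\qquad Y_j=\max\{0,Y_{j1},\dots,Y_{jN}\}.$$
Lemma 2 gives $\mathbb Ee^{tY_{jr}}\le e^{t^2L^2/2}$ for $t\ge0$. Hence $e^{t\mathbb EY_j}\le(N+1)e^{t^2L^2/2}$. Optimizing over $t$ gives $\mathbb EY_j\le L\sqrt{2\ln(N+1)}$.

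Since the weights are nonnegative and respect the budgets, (8) implies
$$\lambda\langle G,a_G\rangle\le-\langle G,\xi_0(a_G)\rangle+\sum_j\mu_jY_j.$$
The first term on the right has nonpositive expectation by Lemma 2. Thus $\lambda\,\omega(A_0)\le L\mu\sqrt{2\ln(N+1)}$. ∎

**Proof of Theorem 4.** Let $\Gamma=\sup_{w\in W}[R(f_w)-R_e(f_w)]$, and let $S'=(z_1',\dots,z_m')$ be an independent copy of $S$.

Apply Theorem 3 with $\Psi=\iota_{\mathcal F}$ and one index $j$ for each pair $(i,k)$. Give that index the budget $1/(mn)$ and the $2N$ functions $\phi_r(\cdot,z_i,k)$ and $\phi_r(\cdot,z_i',k)$. The resulting set $\tilde A$ contains every $f_w$, and
$$\omega(\tilde A)\le\omega_0:=\frac{L_1}{\lambda}\sqrt{2\ln(2N+1)}.$$

Put $h_i(g)=\bar\ell(g,z_i')-\bar\ell(g,z_i)$. This function is $2L_2$-Lipschitz and bounded by $\gamma$ in absolute value. We have $\Gamma\le\mathbb E_{S'}\sup_{g\in\tilde A}\frac1m\sum_ih_i(g)$.

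Exchanging $z_i$ with $z_i'$ changes the sign of $h_i$, leaves $\tilde A$ unchanged, and preserves the law of $(S,S')$. By Jensen's inequality, for $t\ge0$,
$$\mathbb Ee^{t\Gamma}\le\mathbb E_{S,S'}\mathbb E_\sigma\exp\Big(t\sup_{g\in\tilde A}\frac1m\sum_i\sigma_ih_i(g)\Big).$$
Apply Lemma 9 conditionally on $(S,S')$. It shows that $\Gamma$ satisfies (6) with $b=m$, $K=2L_2$ and $\kappa=\gamma$. Then (7) gives (4). ∎

**Proof of Theorem 5.** Let $A=\{f_w:w\in W_\epsilon(S)\}$ and $f^0=f_{(1-\epsilon)w^0}\in A$. By (F2), replacing one sample moves $f^0$ by at most $2L_1/(\lambda m)$. So the stability bound applies with $\beta=2B/m$. With probability at least $1-\delta/2$, it bounds $R(f^0)-R_e(f^0)$ by the last two terms of the theorem.

For nonempty $T\subseteq[m]$, define
$$\Gamma_T=\sup_{f,f'\in A}\frac1{|T|}\sum_{i\in T}\big[R(f)-\bar\ell(f,z_i)-R(f')+\bar\ell(f',z_i)\big].$$
Every $f\in A$ satisfies $R(f)-R_e(f)\le R(f^0)-R_e(f^0)+\Gamma_{[m]}$. It remains to bound $\Gamma_{[m]}$.

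By (F2), $\operatorname{diam}A\le2\epsilon L_1/\lambda$, so $\Gamma_{[m]}\le4\epsilon B$. This suffices when $\epsilon m\le1$.

Otherwise, put $b=\lceil\epsilon m\rceil\le\min\{m,2\epsilon m\}$. The variable $\Gamma_{[m]}$ is at most the average of $\Gamma_T$ over all $T$ of size $b$. The set $A$ does not depend on the order of $S$, so these $\Gamma_T$ have the same law. Convexity gives $\mathbb Ee^{t\Gamma_{[m]}}\le\mathbb Ee^{t\Gamma_{[b]}}$ for $t\ge0$.

Draw independent copies $z_1',\dots,z_b'$. Apply Theorem 3 with
$$\Psi=\iota_{\mathcal F}+\frac{1-\epsilon}{mn}\sum_{i>b}\sum_{k,r}w^0_{ikr}\,\phi_r(\cdot,z_i,k)$$
and the following budgets.

- For $i\le b$, index $(i,k)$ has budget $1/(mn)$ and the $2N$ candidates of $z_i$ and $z_i'$.
- For $i>b$, it has budget $\epsilon/(mn)$ and the $N$ candidates of $z_i$, padded with zeros.

The total budget is $\mu\le b/m+\epsilon\le3\epsilon$. The resulting set $\tilde A$ contains $A$. It is unchanged when $z_i$ and $z_i'$ are exchanged for any $i\le b$.

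The set $\tilde A\times\tilde A\subset\mathcal H\oplus\mathcal H$ has width at most $2(L_1\mu/\lambda)\sqrt{2\ln(2N+1)}$. On this set, define
$$h_i(f,f')=\bar\ell(f,z_i')-\bar\ell(f,z_i)-\bar\ell(f',z_i')+\bar\ell(f',z_i).$$
These functions are $2\sqrt2L_2$-Lipschitz, and $|h_i|\le2L_2\operatorname{diam}\tilde A\le4B\mu$.

Symmetrize the first $b$ samples as in the proof of Theorem 4. It follows that $\Gamma_{[b]}$, and hence $\Gamma_{[m]}$, satisfies (6) with these constants. By (7), with probability at least $1-\delta/2$,
$$\Gamma_{[m]}\le\frac{4\sqrt2\,B\mu}{\sqrt b}\Big(\sqrt{\pi\ln(2N+1)}+\sqrt{\ln(2/\delta)}\Big).$$
Since $\mu/\sqrt b\le3\sqrt{\epsilon/m}$, a union bound completes the proof. ∎

**Proof of Corollary 6.** Let $f$ be a local minimizer. Fix $g\in\mathcal F$, and put $g_t=f+t(g-f)$ for $t\in(0,1)$. Let
$$\Delta_{ik}=\max\Big\{0,\ \max_r\big[\phi_r(g,z_i,k)-\phi_r(f,z_i,k)\big]\Big\}.$$
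By convexity, moving from $f$ to $g_t$ raises each argument of $\psi_{ik}$ by at most $t\Delta_{ik}$. It therefore raises $\psi_{ik}$ by at most $t\Delta_{ik}$. For small $t$, using convexity of the squared norm as well,
$$0\le\frac{Q(g_t)-Q(f)}t\le\frac1{mn}\sum_{i,k}\Delta_{ik}+\frac\lambda2\big(\|g\|^2-\|f\|^2\big)=\max_{w\in W}\big[F_w(g)-F_w(f)\big].$$
The last bracket is continuous, convex in $g$ and affine in $w$, and $W$ is compact and convex. Sion's minimax theorem [17] thus lets us exchange $\inf_g$ and $\max_w$. Some $w$ then has $F_w(g)\ge F_w(f)$ for all $g\in\mathcal F$, so $f=f_w$. ∎

**Proof of Corollary 7.** Form $\tilde A_j$ for each model as in the proof of Theorem 4. Represent a tuple by $(L_{2,1}g_1,\dots,L_{2,q}g_q)$ in the Hilbert direct sum. Width is additive over products, so the rescaled product set has width at most $\sum_jB_j\sqrt{2\ln(2N_j+1)}$. By Cauchy–Schwarz, $\bar\ell$ is $\sqrt q$-Lipschitz in these coordinates. The proof of Theorem 4 now applies with $K=2\sqrt q$. ∎

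### A.2. Proof of Theorem 8

**A code.** For $N\ge2$ and $P\ge1$, let $\mathcal C\subseteq[N]^P$ be a maximal set of words that pairwise agree in at most $3P/4$ places. Let $p$ be the probability that a uniform word agrees with a given word in more than $3P/4$ places. Maximality gives $|\mathcal C|\ge1/p$.

For $N\le3$, Hoeffding's inequality gives $p\le e^{-P/8}\le N^{-P/9}$. For $N\ge4$, we have $p\le2^PN^{-3P/4}\le N^{-P/4}$. Hence $|\mathcal C|\ge N^{P/9}$.

Take orthonormal vectors $e(u,r)$ for $u\in[P]$ and $r\in[N]$. Let $u_1,\dots,u_m$ be independent and uniform on $[P]$, and let $m_u$ count the occurrences of $u$. For $\theta\in\mathcal C$, put
$$\chi_\theta=\frac1{\sqrt P}\sum_ue(u,\theta_u),\qquad \hat\chi_\theta=\frac{\sqrt P}{m}\sum_ie(u_i,\theta_{u_i}).$$
The $\chi_\theta$ are unit vectors with pairwise inner products at most $3/4$. The quantity
$$\|\hat\chi_\theta-\chi_\theta\|^2=P\sum_u(m_u/m-1/P)^2$$
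does not depend on $\theta$ and has mean at most $P/m$. If $P\le m/1024$, Markov's inequality shows that the event
$$\mathcal E=\{\|\hat\chi_\theta-\chi_\theta\|\le1/16\text{ for all }\theta\in\mathcal C\}$$
has probability at least $3/4$.

**Part (a).** Take $P=\lfloor m/(1500\ln N)\rfloor$. Then $1\le P\le m/1024$ and $|\mathcal C|\ge e^{m/27000}$. Put
$$\eta=\min\Big\{\frac{L_1}{\lambda\sqrt P},\frac{\gamma}{4L_2}\Big\},\qquad L=\lambda\eta\sqrt P\le L_1.$$
Let $\mathcal F$ be the ball of radius $2\eta$ about the origin.

A sample is $z=(u,(\zeta_\theta)_{\theta\in\mathcal C})$, with independent components. Here $u$ is uniform on $[P]$, and each $\zeta_\theta$ is Bernoulli with mean $p_0=1-e^{-1/27000}$. Define
$$\phi_r(g,z,k)=L\big(2\eta-\langle g,e(u,r)\rangle\big),\qquad \bar\ell(g,z)=L_2\max_{\theta\in\mathcal C}\zeta_\theta\Big(\langle g,\chi_\theta\rangle-\frac{7\eta}8\Big)_+ .$$
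These functions are convex, have the required Lipschitz constants, and lie in $[0,\gamma]$ on $\mathcal F$.

Call $\theta$ *unseen* if $\zeta_\theta=0$ in every training sample. The probability that no word is unseen is $(1-e^{-m/27000})^{|\mathcal C|}\le1/e$. So with probability at least $3/4-1/e>1/3$, the event $\mathcal E$ holds and some $\theta$ is unseen.

On this event, select candidate $\theta_{u_i}$ with weight one at every position of $z_i$. The unconstrained minimizer is $\eta\hat\chi_\theta$. It lies in $\mathcal F$, so it equals $f_w$. Moreover,
$$\langle f_w,\chi_\theta\rangle\ge\tfrac{15}{16}\eta,\qquad \langle f_w,\chi_{\theta'}\rangle\le\tfrac{13}{16}\eta\quad(\theta'\ne\theta).$$
It follows that $R_e(f_w)=0$ and
$$R(f_w)\ge \frac{p_0L_2\eta}{16}=\frac{p_0}{16}\min\Big\{\frac B{\sqrt P},\frac\gamma4\Big\}.$$
Since $P\le m/\ln N$, this is the claimed bound.

Finally, let $\psi_{ik}=\min$. Then $Q(g)$ is the minimum, over assignments $(r_i)$, of
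$$2L\eta-\frac Lm\Big\langle g,\sum_ie(u_i,r_i)\Big\rangle+\frac\lambda2\|g\|^2.$$
Every assignment has $\|\sum_ie(u_i,r_i)\|^2\le\sum_um_u^2$. Hence $Q(g)\ge2L\eta-\frac{L^2}{2\lambda m^2}\sum_um_u^2$, and $f_w$ attains this value.

**Part (b).** Put $N'=\lfloor s/2\rfloor+1$, so that $\max\{2,\sqrt s\}\le N'\le s$. Take the problem of part (a) with parameters $(N',\Lambda s/8,\Lambda n/2,\gamma/2)$ in place of $(N,L_1,L_2,\gamma)$. Let $\nu=(n-s)/n\ge1/2$. For $r\in[N']$, let $l_r=s-r+1\ge s/2$. Define
$$\ell(g,z_I,k)=\begin{cases}\phi_r(g,z,k)/\nu&\text{if }|I|=l_r\text{ and }k\le n-s,\\ \bar\ell(g,z)&\text{if }I=[n],\\0&\text{otherwise.}\end{cases}$$
These losses are convex, lie in $[0,\gamma]$, and are $(\Lambda|I|/2)$-Lipschitz.

To realize them as in Section 2.1, assign distinct feature vectors in $[v/2,v]^d$ to the finitely many pairs $(z,k)$. Then $x_I$ determines $z$ and $I$, and $\|x_I\|\ge|I|v\sqrt d/2$. Set $g(x_I,k)=\ell(g,z_I,k)/\tau$ and $c(t,y)=\tau|t|$. This model is $\rho$-admissible and has the stated losses.

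Cut $z_i$ from the left into windows of length $l_r$, where $r=\theta_{u_i}$, leaving a possibly shorter last window. Every position $k\le n-s$ lies in a window of full length. The objective is therefore exactly that of part (a). The claim follows because $\ln N'\ge\frac12\ln s$.

**Part (c).** Use the binary code with $P=\lfloor\epsilon m/1024\rfloor\ge\epsilon m/2048$. Put $K=2m^2$, take further orthonormal vectors $e'_1,\dots,e'_K$, and let $\mathcal F=\mathcal H$. A sample $z=(u,j)$ is uniform on $[P]\times[K]$. The candidates are
$$\phi_r(g,z,k)=-L_1\langle g,e(u,r)\rangle\quad(r=1,2),\qquad \phi_3(g,z,k)=-L_1\langle g,e'_j\rangle.$$
The rule $w^0$ selects $\phi_3$ with weight one.

Let $t=\lfloor P\ln2/(9\ln(mK))\rfloor$. For an $m$-subset $T\subset[K]$, at most $(mK)^t\le|\mathcal C|$ of the $m$-subsets $T'$, including $T$ itself, satisfy $|T\setminus T'|\le t$. Greedy coloring therefore assigns words $\theta(T)\in\mathcal C$ such that distinct sets with $|T\setminus T'|\le t$ receive distinct words.

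Put $\eta=\epsilon L_1/(\lambda\sqrt P)$ and
$$U_T=\Big\{\frac{(1-\epsilon)L_1}{\lambda m}\sum_{j\in T}e'_j+\eta\chi\ :\ \chi\in\operatorname{span}\{e(u,r)\},\ \|\chi-\chi_{\theta(T)}\|\le\frac1{16}\Big\}.$$
For $T\ne T'$, either $|T\setminus T'|\ge t+1$ or $\|\chi_{\theta(T)}-\chi_{\theta(T')}\|\ge1/\sqrt2$. Thus, for an absolute constant $c_1>0$,
$$\operatorname{dist}(U_T,U_{T'})\ge\Delta:=\min\Big\{\frac{L_1\sqrt{t+1}}{2\lambda m},\frac\eta2\Big\}\ge c_1\frac{L_1}\lambda\sqrt{\frac{\epsilon}{m\ln m}}.$$
Define
$$\bar\ell(g,(u,j))=\min\Big\{\gamma,\ L_2\operatorname{dist}\Big(g,\bigcup_{T\ni j}U_T\Big)\Big\},$$
which satisfies (A2).

The indices $j_1,\dots,j_m$ are distinct with probability at least $3/4$. So with probability at least $1/2$, they are distinct and $\mathcal E$ holds. On this event, put $T=\{j_1,\dots,j_m\}$. At every position of $z_i$, place the free weight $\epsilon$ on candidate $\theta(T)_{u_i}$. Then
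$$f_w=\frac{(1-\epsilon)L_1}{\lambda m}\sum_{j\in T}e'_j+\eta\hat\chi_{\theta(T)}\in U_T,$$
so $R_e(f_w)=0$. A fresh sample has $j\notin T$ with probability $1-m/K\ge1/2$, and its loss is then at least $\min\{\gamma,L_2\Delta\}$. Therefore $R(f_w)\ge\frac12\min\{\gamma,L_2\Delta\}$. ∎
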